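\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}

\title{Efficient estimation with incomplete data:\\ a short proof of the generalised ANOVA bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berrett (2024) determined how accurately a linear functional can be estimated from a complete sample together with biased samples of arbitrary subsets of the variables: the optimal asymptotic risk is the minimum of a penalised generalised ANOVA problem. We give a short, self-contained proof of both halves of this theorem. The lower bound comes from summing a Cauchy--Schwarz inequality along a finite grid, with no appeal to local asymptotic normality or to a minimax theorem. For the upper bound we compute the exact variances of a family of unbiased estimators and let a small pilot sample choose among finitely many of them, so that no conditional expectation is ever estimated. The argument needs none of the original smoothness assumptions, and it shows that the upper bound also holds under local perturbations of the density.
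\end{abstract}

\section{Introduction}

When data are pooled from several sources, it is common for only one source to record every variable. The others still carry information on marginal distributions, and a good estimator should use it. With a single additional source this is semi-supervised estimation \citep{zhang2019}, and when the recorded sets of variables are nested the efficient influence function can be written down explicitly \citep{li2023}. For general patterns it is defined only implicitly, as the solution of a linear equation in a function space.

\citet{berrett2024} settled the problem for linear functionals, general patterns and known sampling biases. His main theorem identifies the optimal asymptotic risk and shows that it can be attained. Most of the proof is spent on attainment. The implicit solution is approximated by gradient descent, each step of the descent is replaced by a kernel regression, and the errors are followed through a diverging number of steps under H\"older conditions. The lower bound is deduced from the H\'ajek--Le Cam local asymptotic minimax theorem.

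Neither piece of machinery is needed. The quantity being minimised is, up to a factor tending to one, the rescaled variance of an explicit unbiased statistic. Up to an additive constant it is also the mean of an explicit loss. It can therefore be minimised by comparing finitely many sample means. The lower bound concerns squared error only, and second-moment calculations are enough to prove it.

\subsection{Formal setting and contributions}
\label{Sec:Setting}

We use the model of \citet{berrett2024}. Let $f$ be an unknown density on $\bbR^d$, let $X\sim f$, and let $\bbS$ be a collection of proper subsets of $[d]=\{1,\ldots,d\}$. For $S\in\bbS$ write $f_S$ for the density of $X_S=(X_j:j\in S)$, let $r_S$ be a known positive function of $x_S$, and put $\rho_S=\int r_Sf$ and $\bar r_S=r_S/\rho_S$. The data are the independent samples
\[
 X_1,\ldots,X_n\overset{\mathrm{i.i.d.}}{\sim}f
 \qquad\text{and}\qquad
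 X_{S,1},\ldots,X_{S,n_S}\overset{\mathrm{i.i.d.}}{\sim}\bar r_Sf_S\quad(S\in\bbS),
\]
and the target is $\theta=\theta(f)=\int af$ for a known function $a$. The paper has two parts, which are logically independent.
\begin{itemize}
\item In Section~\ref{Sec:Lower} we prove the local asymptotic minimax lower bound (Theorem~\ref{Thm:Lower}). The Riesz representation theorem supplies the least favourable direction, and an elementary inequality (Lemma~\ref{Lem:Chain}) gives the sharp constant directly on a finite set of alternatives.
\item In Section~\ref{Sec:Upper} we construct an estimator that attains the bound. Its analysis consists of an exact variance formula, the density of step functions in $L^2$, and an oracle inequality for selection from a finite set (Theorem~\ref{Thm:Upper}).
\end{itemize}
Together they give Theorem~\ref{Thm:Main}, which contains Theorem~1 of \citet{berrett2024}. The proofs are in Appendix~\ref{Sec:Proofs} and assume only basic measure theory and the Riesz theorem. Our estimator differs from Berrett's and is chosen for ease of analysis. We make no claim about its practical performance, and we do not revisit his separate results on convergence rates, confidence intervals or other sampling models.

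\subsection{Related work}

The objective function, the least favourable submodel and the information inner product used below are all due to \citet{berrett2024}. So is the statistic~\eqref{Eq:T}: each half of his cross-fitted estimator has this form. His is the only proof of the theorem in this generality that we know of. The description of efficient influence functions for non-monotonic missing data by an operator equation goes back to \citet{robins1994}. \citet{graham2024} develop such descriptions for general data fusion problems, and \citet{xu2025} give a closed-form approximation that is efficient under structural conditions.

Choosing a correction term by minimising an estimate of the variance is a known device, called empirical efficiency maximisation by \citet{rubin2008}. For block-wise missing data it is used by \citet{li2024}, in a model with conditionally aligned sources, and by \citet{huang2025}, whose efficiency theory assumes that data are missing completely at random. Both attain efficiency bounds under further regularity conditions, and these are the closest methods to ours. Growing finite-dimensional approximations were used for bivariate distributions with known marginals by \citet{bickel1991} and \citet{peng2002}. The idea of spending a vanishing fraction of the sample on the nuisance function appears in \citet{bickel1982}. What we add is the loss~\eqref{Eq:Loss}, which is exactly unbiased even though the $\rho_S$ are unknown, and the observation that with this loss a finite search proves the theorem.

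Lemma~\ref{Lem:Chain} is a finite-difference form of the method of \citet{hodges1951}, who obtained minimax bounds by integrating the Cram\'er--Rao inequality for biased estimators. Each step is the inequality of \citet{hammersley1950} and \citet{chapman1951}. The same combination of a grid with a bound on the bias at its two ends is used by \citet{iverson2026} to study the sensitivity of estimators of a Gaussian mean. Other direct routes to local minimax bounds rest on the van Trees inequality and its variants \citep{gill1995,gassiat2024,takatsu2024}. With a smooth prior these bound the supremum of the risk over an interval. The statement required here concerns a finite set fixed before $n\to\infty$, which is what a grid provides.

\subsection{Notation}

For a measure $\mu$ we write $\mu u=\int u\,d\mu$. Let $P$ and $Q_S$ be the distributions on $\bbR^d$ with densities $f$ and $\bar r_Sf$, so that $X_{S,1}$ is distributed as the $S$-coordinates of a draw from $Q_S$. Functions of $x_S$ are also regarded as functions on $\bbR^d$. We put $L^2=L^2(P)$, write $H_S$ for its mean-zero elements that depend only on $x_S$, and set $H_\bbS=\prod_{S\in\bbS}H_S$. To treat all samples at once we let $\bbS^+=\bbS\cup\{[d]\}$, with $n_{[d]}=n$, $r_{[d]}\equiv1$, $\rho_{[d]}=1$ and $Q_{[d]}=P$. For probability measures $\mu\ll\nu$ define $\chi(\mu,\nu)\geq0$ by $\chi^2(\mu,\nu)=\int(d\mu/d\nu-1)^2\,d\nu$. The quantity $1+\chi^2(\mu,\nu)=\int(d\mu/d\nu)^2\,d\nu$ is multiplicative over product measures.

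\section{Problem formulation and main result}
\label{Sec:Main}

We assume throughout that $a\in L^2$, that each $r_S$ is bounded above, and that $n_S/n\to\lambda_S\in(0,\infty)$ as $n\to\infty$; in particular $\lambda_{[d]}=1$. Rescaling the known function $r_S$ does not change the model, so we take $r_S\leq1$. For $\alpha_\bbS=(\alpha_S:S\in\bbS)\in H_\bbS$ let
\begin{equation}
\label{Eq:Objective}
 \cL(\alpha_\bbS)=\Var_P\Bigl(a-\sum_{S\in\bbS}\alpha_S\Bigr)+\sum_{S\in\bbS}P\Bigl(\frac{\alpha_S^2}{\lambda_S\bar r_S}\Bigr).
\end{equation}
For $h\in L^2$ let $f_h$ be the density proportional to $k(h)f$, where $k(u)=1/2+(1+e^{-4u})^{-1}$. We use only that $1/2\leq k\leq3/2$, $k(0)=k'(0)=1$ and $|k'|\leq1$.

\begin{thm}
\label{Thm:Main}
Under the assumptions above, the following hold.
\begin{itemize}
\item[(i)] There is an estimator $\widehat\theta=\widehat\theta_n$, whose definition does not involve $f$, such that
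\[
 \limsup_{n\to\infty}\bbE_f\bigl[n\{\widehat\theta-\theta(f)\}^2\bigr]\leq\inf_{\alpha_\bbS\in H_\bbS}\cL(\alpha_\bbS).
\]
For every $h\in L^2$ this remains true when $f$ is replaced by $f_{n^{-1/2}h}$ on the left-hand side.
\item[(ii)] Every measurable estimator sequence $(\theta_n)$ satisfies
\[
 \sup_{I}\liminf_{n\to\infty}\max_{h\in I}\bbE_{f_{n^{-1/2}h}}\bigl[n\{\theta_n-\theta(f_{n^{-1/2}h})\}^2\bigr]\geq\inf_{\alpha_\bbS\in H_\bbS}\cL(\alpha_\bbS),
\]
where $I$ ranges over the finite subsets of $L^2$.
\end{itemize}
\end{thm}

The two displays are the conclusions of Theorem~1 of \citet{berrett2024}. That theorem also assumes that $a$ is bounded, that each $\bar r_S$ is bounded away from zero, that $|n\lambda_S/n_S-1|\leq1/n$, and that $a$, the $\bar r_S$ and the conditional laws of $X_{S^c}$ given $X_S$ are H\"older continuous. We use none of these conditions. For example, Theorem~\ref{Thm:Main} covers the probability of any Borel set and the mean of any coordinate with finite variance. The last sentence of (i) shows that $\widehat\theta$ gives equality in (ii).

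\section{Lower bound}
\label{Sec:Lower}

\subsection{Generalised ANOVA decompositions}

Without its second term, minimising~\eqref{Eq:Objective} would amount to finding a generalised ANOVA decomposition of $a$ in the sense of \citet{stone1994}. It is quickest to construct the residual of the penalised decomposition first and to read off the components from it. For $S\in\bbS^+$ and $u\in L^2$ put
\[
 \Pi_Su=\bbE\{u(X)\mid X_S\}-Q_Su.
\]
Since $\bar r_S$ is a bounded function of $x_S$, this defines a bounded linear operator on $L^2$ with $\Pi_S1=0$ and $Q_S(\Pi_Su)=0$. As we shall see, $\Pi_Su$ is the score of one observation from sample $S$ when $f$ is perturbed in the direction $u$. The total information is thus described by
\[
 \langle u,v\rangle=\sum_{S\in\bbS^+}\lambda_SQ_S(\Pi_Su\cdot\Pi_Sv).
\]

\begin{prop}
\label{Prop:Riesz}
There is a mean-zero $h^*\in L^2$ with $P(ah^*)=\langle h^*,h^*\rangle=\inf_{\alpha_\bbS\in H_\bbS}\cL(\alpha_\bbS)$.
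\end{prop}

The proof shows that $h^*=a-\theta-\sum_{S\in\bbS}\alpha_S^*$, where $\alpha_\bbS^*$ is the unique minimiser of $\cL$.

\subsection{Local asymptotic minimax lower bound}

If an estimator has small risk along a chain of distributions, its mean must be close to the target at both ends of the chain, yet can move only a little at each link. The next lemma makes this precise.

\begin{lemma}
\label{Lem:Chain}
Let $\mu_0,\ldots,\mu_J$ be mutually absolutely continuous probability measures such that each $\chi(\mu_j,\mu_{j-1})$ is finite, and let $\tau_0,\ldots,\tau_J\in\bbR$. For every real-valued measurable $T$,
\[
 \max_{0\leq j\leq J}\bigl[\mu_j\{(T-\tau_j)^2\}\bigr]^{1/2}\geq\frac{\tau_J-\tau_0}{2+\sum_{j=1}^J\chi(\mu_j,\mu_{j-1})}.
\]
\end{lemma}

The $2$ in the denominator accounts for the bias, and it does not grow with $J$. A long chain with short links in the direction $h^*$ therefore gives the sharp constant.

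\begin{thm}
\label{Thm:Lower}
Every measurable estimator sequence $(\theta_n)$ satisfies
\[
 \sup_{I}\liminf_{n\to\infty}\max_{t\in I}\bbE_{f_{n^{-1/2}th^*}}\bigl[n\{\theta_n-\theta(f_{n^{-1/2}th^*})\}^2\bigr]\geq\inf_{\alpha_\bbS\in H_\bbS}\cL(\alpha_\bbS),
\]
where $I$ ranges over the finite subsets of $\bbR$.
\end{thm}

\section{Upper bound}
\label{Sec:Upper}

\subsection{Construction of a family of unbiased estimators}

Let $g=(g_S:S\in\bbS)$, where $g_S\in L^2(Q_S)$ is a function of $x_S$. Writing $\widehat P$ and $\widehat Q_S$ for the empirical distributions of the samples, define
\begin{equation}
\label{Eq:T}
 T(g)=\widehat P\Bigl\{a-\sum_{S\in\bbS}r_S(g_S-\widehat Q_Sg_S)\Bigr\}.
\end{equation}
The population version of the $S$th correction is $\alpha_S^g=r_S(g_S-Q_Sg_S)$. It belongs to $H_S$ whatever the choice of $g_S$, so no centring constraint has to be enforced. Because $(\alpha_S^g)^2/\bar r_S=\rho_S^2\bar r_S(g_S-Q_Sg_S)^2$, the objective becomes
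\begin{equation}
\label{Eq:V}
 V(g):=\cL(\alpha_\bbS^g)=\Var_P\Bigl(a-\sum_{S\in\bbS}\alpha_S^g\Bigr)+\sum_{S\in\bbS}\frac{\rho_S^2}{\lambda_S}\Var_{Q_S}(g_S).
\end{equation}
The variance of $T(g)$ has almost the same form.

\begin{prop}
\label{Prop:Variance}
For all positive sample sizes, $T(g)$ is unbiased for $\theta$ and
\[
 \Var T(g)=\frac1n\Var_P\Bigl(a-\sum_{S\in\bbS}\alpha_S^g\Bigr)+\sum_{S\in\bbS}\frac{\rho_S^2+n^{-1}\Var_P(r_S)}{n_S}\Var_{Q_S}(g_S).
\]
\end{prop}

A countable set of choices of $g$ serves for all densities at once. By a \emph{rational step function} we mean a finite linear combination, with rational coefficients, of indicators of boxes with rational vertices. Fix an enumeration $g^1=0,g^2,g^3,\ldots$ of those $g$ for which each $g_S$ is a rational step function on $\bbR^S$.

\begin{prop}
\label{Prop:Dense}
We have $\inf_{j\in\bbN}V(g^j)=\inf_{\alpha_\bbS\in H_\bbS}\cL(\alpha_\bbS)$.
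\end{prop}

\subsection{Data-driven estimator}
\label{Sec:Estimator}

To choose $g$ we express $V(g)$, up to a constant, as the mean of an observable loss. A \emph{block} consists of two observations from each sample: $X,X'$ from the complete sample and $Y^S,Y'^S$ from sample $S$, for each $S\in\bbS$. Given a block, put
\[
 D_g=\sum_{S\in\bbS}r_S(X)\{g_S(X)-g_S(Y^S)\},\qquad
 D_g'=\sum_{S\in\bbS}r_S(X)\{g_S(X)-g_S(Y'^S)\}
\]
and
\begin{equation}
\label{Eq:Loss}
 \ell_g=D_g\{D_g'-2a(X)\}+\sum_{S\in\bbS}\frac{r_S(X)r_S(X')}{2\lambda_S}\{g_S(Y^S)-g_S(Y'^S)\}^2.
\end{equation}
We shall check that $\bbE\ell_g=V(g)-\Var_P(a)$. For $M\in\bbN$ let
\[
 \cG_M=\bigl\{g^j:j\leq M\text{ and }\|g_S^j\|_\infty\leq M\text{ for all }S\in\bbS\bigr\}.
\]
Given also $m\in\bbN$ with $2m<\min_{S\in\bbS^+}n_S$, the estimator is defined in two steps.
\begin{enumerate}
\item Arrange the first $2m$ observations of every sample into $m$ disjoint blocks. Let $\bar\ell_g$ be the average of $\ell_g$ over these blocks, and let $\widehat g$ be the first minimiser of $\bar\ell_g$ in $\cG_M$.
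\item Let $\widehat\theta$ be $T(\widehat g)$, computed from the remaining observations.
\end{enumerate}

\begin{thm}
\label{Thm:Upper}
The estimator $\widehat\theta$ satisfies
\[
 n\bbE\{(\widehat\theta-\theta)^2\}\leq\gamma_n\Bigl\{\min_{g\in\cG_M}V(g)+\frac{2KM^3}{m^{1/2}}\Bigr\},
\]
where
\[
 \gamma_n=\max_{S\in\bbS^+}\frac{n\lambda_S}{n_S-2m}\Bigl\{1+\frac1{(n-2m)\rho_S}\Bigr\}
 \quad\text{and}\quad
 K=4|\bbS|\bigl(|\bbS|+\|a\|_{L^2}\bigr)+\sum_{S\in\bbS}\frac2{\lambda_S}.
\]
\end{thm}

For Theorem~\ref{Thm:Main} we take $M=\lfloor n^{1/9}\rfloor$ and $m=M^8$. The condition on $m$ then fails for only finitely many $n$, and for these we set $\widehat\theta=\widehat Pa$.

\appendix

\section{Proofs of main results}
\label{Sec:Proofs}

\subsection{Proofs for Section~\ref{Sec:Lower}}

\begin{proof}[Proof of Proposition~\ref{Prop:Riesz}]
On the mean-zero subspace of $L^2$, the $S=[d]$ term of $\langle u,u\rangle$ equals $P(u^2)$, and every other term lies between zero and a constant multiple of $P(u^2)$. This subspace is therefore a Hilbert space under $\langle\cdot,\cdot\rangle$, on which $v\mapsto P(av)$ is continuous. By the Riesz theorem it contains an $h^*$ such that $\langle h^*,v\rangle=P(av)$ for all mean-zero $v\in L^2$.

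For $S\in\bbS$ put $\alpha_S^*=\lambda_S\bar r_S\Pi_Sh^*$. Since $Q_S(\Pi_Sh^*)=0$, we have $\alpha_S^*\in H_S$ and, on conditioning on $X_S$,
\[
 P(\alpha_S^*v)=\lambda_SQ_S(\Pi_Sh^*\cdot\Pi_Sv).
\]
Hence $P(av)=P\{(h^*+\sum_{S\in\bbS}\alpha_S^*)v\}$ for all mean-zero $v$, which means that $h^*=a-\theta-\sum_{S\in\bbS}\alpha_S^*$. Substituting in~\eqref{Eq:Objective} gives $\cL(\alpha_\bbS^*)=\langle h^*,h^*\rangle=P(ah^*)$.

Finally, any $\epsilon_\bbS\in H_\bbS$ has $P(\epsilon_Sh^*)=P(\epsilon_S\Pi_Sh^*)=P\{\epsilon_S\alpha_S^*/(\lambda_S\bar r_S)\}$. The cross terms in $\cL(\alpha_\bbS^*+\epsilon_\bbS)$ therefore cancel, leaving
\[
 \cL(\alpha_\bbS^*+\epsilon_\bbS)=\cL(\alpha_\bbS^*)+\Var_P\Bigl(\sum_{S\in\bbS}\epsilon_S\Bigr)+\sum_{S\in\bbS}P\Bigl(\frac{\epsilon_S^2}{\lambda_S\bar r_S}\Bigr).
\]
So $\alpha_\bbS^*$ is the unique minimiser.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:Chain}]
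Call the left-hand side $R$; we may assume that it is finite. By Cauchy--Schwarz,
\[
 \mu_jT-\mu_{j-1}T=\int(T-\tau_{j-1})\Bigl(\frac{d\mu_j}{d\mu_{j-1}}-1\Bigr)\,d\mu_{j-1}\leq R\,\chi(\mu_j,\mu_{j-1}).
\]
Sum over $j$, and use $|\mu_jT-\tau_j|\leq R$ for $j=0$ and $j=J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}]
Let $\sigma^2$ be the common value in Proposition~\ref{Prop:Riesz}; we may assume that $\sigma>0$. The likelihood ratio of $f_{th^*}$ against $f$ for one observation from sample $S\in\bbS^+$ is
\[
 q_{S,t}=\frac{\bbE\{k(th^*(X))\mid X_S\}}{Q_S\{k(th^*)\}}=1+\frac{\Pi_S\{k(th^*)-1\}}{Q_S\{k(th^*)\}}\in[1/3,3].
\]
As $t\to0$ we have $\{k(th^*)-1\}/t\to h^*$ in $L^2$, by dominated convergence with bound $|h^*|$. Thus
\begin{equation}
\label{Eq:Expansion}
 q_{S,t}=1+t\,\Pi_Sh^*+o(t)
\end{equation}
in $L^2$, and hence also in $L^2(Q_S)$.

Now fix $s,t\in\bbR$, write $s_n=n^{-1/2}s$ and $t_n=n^{-1/2}t$, and let $P_{n,t}$ be the law of all the data under $f_{t_nh^*}$. By~\eqref{Eq:Expansion} with $S=[d]$,
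\begin{equation}
\label{Eq:Target}
 n^{1/2}\{\theta(f_{t_nh^*})-\theta(f)\}=n^{1/2}P\{a(q_{[d],t_n}-1)\}\to tP(ah^*)=t\sigma^2.
\end{equation}
Also by~\eqref{Eq:Expansion}, $n(q_{S,t_n}-q_{S,s_n})^2\to(t-s)^2(\Pi_Sh^*)^2$ in $L^1(Q_S)$. Multiplying by $1/q_{S,s_n}$ does not change this limit, because that factor is at most $3$ and tends to $1$ in $Q_S$-probability. Since $n_S/n\to\lambda_S$, it follows that
\begin{equation}
\label{Eq:Chi}
 1+\chi^2(P_{n,t},P_{n,s})=\prod_{S\in\bbS^+}\biggl[1+Q_S\Bigl\{\frac{(q_{S,t_n}-q_{S,s_n})^2}{q_{S,s_n}}\Bigr\}\biggr]^{n_S}\to e^{(t-s)^2\langle h^*,h^*\rangle}=e^{(t-s)^2\sigma^2}.
\end{equation}

Take $I=\{0,\delta,\ldots,J\delta\}$ with $\delta>0$ and $J\in\bbN$. Apply Lemma~\ref{Lem:Chain} with $\mu_j=P_{n,j\delta}$, $T=n^{1/2}\theta_n$ and $\tau_j=n^{1/2}\theta(f_{n^{-1/2}j\delta h^*})$. By~\eqref{Eq:Target} and~\eqref{Eq:Chi}, the lower limit in the statement, for this $I$, is at least
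\[
 \biggl\{\frac{J\delta\sigma^2}{2+J(e^{\delta^2\sigma^2}-1)^{1/2}}\biggr\}^2.
\]
This tends to $\sigma^2$ on letting $J\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Proofs for Section~\ref{Sec:Upper}}

\begin{proof}[Proof of Proposition~\ref{Prop:Variance}]
Adding and subtracting $Q_Sg_S$ in~\eqref{Eq:T} gives
\[
 T(g)=\widehat P\Bigl(a-\sum_{S\in\bbS}\alpha_S^g\Bigr)+\sum_{S\in\bbS}(\widehat Pr_S)(\widehat Q_Sg_S-Q_Sg_S).
\]
The first term is a function of the complete sample and has mean $\theta$. Given that sample, the remaining terms are independent and have mean zero. All the terms are therefore uncorrelated. Add their variances, using $\bbE\{(\widehat Pr_S)^2\}=\rho_S^2+n^{-1}\Var_P(r_S)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Dense}]
By definition, every value of $V$ is a value of $\cL$. Conversely, if $\cL(\alpha_\bbS)<\infty$, then $g_S=\alpha_S/r_S$ satisfies $Q_S(g_S^2)=\rho_S^{-2}P(\alpha_S^2/\bar r_S)<\infty$ and $Q_Sg_S=0$. Hence $\alpha_\bbS^g=\alpha_\bbS$ and $V(g)=\cL(\alpha_\bbS)$. So $V$ and $\cL$ have the same infimum.

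Since $r_S^2\leq\bar r_S$, the linear map $g_S\mapsto\alpha_S^g$ is bounded from $L^2(Q_S)$ to $L^2$. By~\eqref{Eq:V}, $V$ is therefore continuous with respect to the $L^2(Q_S)$ norms. The result follows because rational step functions are dense in $L^2(\mu)$ for every Borel probability measure $\mu$ on $\bbR^S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Upper}]
Fix $g\in\cG_M$ and put $A=\sum_{S\in\bbS}\alpha_S^g$, so that $PA=0$. Given $X$, the variables $D_g$ and $D_g'$ are independent with common mean $A(X)$. Hence
\[
 \bbE\ell_g=P(A^2)-2P(aA)+\sum_{S\in\bbS}\frac{\rho_S^2}{\lambda_S}\Var_{Q_S}(g_S)=V(g)-\Var_P(a).
\]
Both $|D_g|$ and $|D_g'|$ are at most $2M|\bbS|$, and the $S$th term of the sum in~\eqref{Eq:Loss} is at most $2M^2/\lambda_S$. So $\ell_g$ has standard deviation at most $KM^2$. As $\widehat g$ minimises $\bar\ell_g$, we have
\[
 V(\widehat g)\leq\min_{g\in\cG_M}V(g)+2\max_{g\in\cG_M}|\bar\ell_g-\bbE\ell_g|.
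\]
Bound the maximum by the sum. This has at most $M$ terms, each with expectation at most $KM^2m^{-1/2}$, so
\begin{equation}
\label{Eq:Selection}
 \bbE V(\widehat g)\leq\min_{g\in\cG_M}V(g)+2KM^3m^{-1/2}.
\end{equation}

The remaining observations are independent of $\widehat g$. Conditionally on $\widehat g$, apply Proposition~\ref{Prop:Variance} with sample sizes $n-2m$ and $n_S-2m$. Comparing term by term with~\eqref{Eq:V}, and using $\Var_P(r_S)\leq\rho_S$, gives $n\bbE\{(\widehat\theta-\theta)^2\mid\widehat g\}\leq\gamma_nV(\widehat g)$. Take expectations and use~\eqref{Eq:Selection}.
\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Main}}

\begin{proof}
Part (ii) follows from Theorem~\ref{Thm:Lower}, since $th^*\in L^2$ for all $t\in\bbR$.

For part (i), take the estimator of Section~\ref{Sec:Estimator} with $M=\lfloor n^{1/9}\rfloor$ and $m=M^8$. Then $m=o(n)$, so $\gamma_n\to1$, and $M^3m^{-1/2}=1/M\to0$. Each $g^j$ belongs to $\cG_M$ for all large $n$. Theorem~\ref{Thm:Upper} therefore gives
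\[
 \limsup_{n\to\infty}n\bbE\{(\widehat\theta-\theta)^2\}\leq V(g^j)\qquad\text{for every }j,
\]
and Proposition~\ref{Prop:Dense} yields the display in (i).

For the last assertion of (i), apply Theorem~\ref{Thm:Upper} under $f_n=f_{n^{-1/2}h}$ instead. We have $f/3\leq f_n\leq3f$ and $f_n\to f$ pointwise. Under $f_n$, the constant $K$ thus stays bounded and each $\rho_S$ stays bounded away from zero, so that again $\gamma_n\to1$. For fixed $j$ the functions $g_S^j$ are bounded, so by dominated convergence in~\eqref{Eq:V} the value of $V(g^j)$ under $f_n$ tends to its value under $f$. The argument of the previous paragraph now gives the same bound.
\end{proof}

\end{document}
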